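# The Cost of Selecting a Model Order in Universal Linear Prediction

Claude

*Autonomous unpublished manuscript*

A twice-universal linear predictor averages the outputs of recursive least squares predictors of all orders up to $M$. The classical alternative is to select one order at each step. We determine what selection costs on individual sequences of length $n$. Beyond the unavoidable $p\ln n$ for learning $p$ coefficients, averaging pays a constant for not knowing the order. The best deterministic selection rule pays $M\ln n$, and to first order gains nothing over always using the largest order. The best randomized rule that changes order infrequently pays $\kappa_M\ln n$, for an explicit constant $\kappa_M\sim2\sqrt{M/\pi}$. For both kinds of rule we find every achievable trade-off between the orders.

## 1 Introduction

Feder and Singer [1], [2] obtain a twice-universal predictor from two mixtures, one over coefficients and one over model orders. The first mixture reduces to a single regularized least squares estimate. We ask whether the second can also be replaced by a single estimate, that is, by some criterion for choosing the order.

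The standard lower bounds for choosing among experts do not answer this question. Least squares predictors of different orders are nested, and always choosing the largest order already gives logarithmic regret against all of them. What is at issue is whether a selection rule can pay less when a small order suffices. We show that a deterministic rule cannot, unless it accepts linear regret against the largest order. A randomized rule can, and its performance is governed by the maximum of a chi-square random walk. No eigenvalue assumption on the data is needed.

## 2 Statement of the Problem and Main Result

Fix $M\ge1$ and $\delta>0$. Let $x[1],\dots,x[n]$ be arbitrary numbers in $[-1,1]$, with $x[t]=0$ for $t\le0$. For sequences bounded by $A$, all regrets below are multiplied by $A^2$. Put $u_p[t]=(x[t-1],\dots,x[t-p])^\top$ and

$$S_0[t]=\delta+\sum_{i\le t}x[i]^2,\qquad S_k[t]=\sum_{i\le t}x[i]x[i-k],\qquad R_p[t]=\delta I+\sum_{i\le t}u_p[i]u_p[i]^\top .$$

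Write $r_p=(S_1,\dots,S_p)^\top$, $S=r_M$ and $u=u_M$. The order-$p$ predictor of [1] and its later refinement [3], [4], [5] are

$$y_p[t]=r_p[t-1]^\top R_p[t-1]^{-1}u_p[t],\qquad \hat x_p[t]=r_p[t-1]^\top R_p[t]^{-1}u_p[t],$$

with $y_0=\hat x_0=0$. We use $\hat x_p$, which has the optimal leading constant. Our lower bounds hold, with the same proofs, for $y_p$ and for either predictor clipped to $[-1,1]$.

A *selection rule* chooses $p[t]\in\{0,\dots,M\}$ and predicts $\hat x_{p[t]}[t]$. The choice may depend on $n$, on all past samples and, for a randomized rule, on private random bits. Its regret against order $p$ is

$$\mathrm{Reg}_p=\sup_x\Big\{\mathbb E\sum_{t=1}^n(x[t]-\hat x_{p[t]}[t])^2-l_p^*\Big\},\qquad l_p^*=\min_{a\in\mathbb R^p}\sum_{t=1}^n(x[t]-a^\top u_p[t])^2 .$$

A vector $b=(b_0,\dots,b_M)$ is *achievable* if for every $\varepsilon>0$ some rule has $\mathrm{Reg}_p\le(b_p+\varepsilon)\ln n$ for all $p$ and all large $n$. A rule is *settled* if its expected number of order changes up to time $t$ is at most $K_0t^\beta$, for constants $K_0$ and $\beta<1$ independent of $n$, $t$ and $x$.

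The benchmark is weighting over orders, which attains $b_p=p$ for all $p$ at once [2], [5]. No sequential predictor does better [5].

**Theorem 1** *Let $Z_1,\dots,Z_M$ be independent standard normal variables, and let $\chi_p^2=Z_1^2+\dots+Z_p^2$, with $\chi_0^2=0$.*

*(i) Deterministic rules achieve $b$ if and only if $b_p\ge M$ for every $p$.*

*(ii) Settled randomized rules achieve $b$ if and only if*

$$\mathbb E\max_{0\le p\le M}(\chi_p^2-b_p)\le0. \tag{1}$$

*(iii) The least $\kappa$ for which $b_p=p+\kappa$ is achievable is $M$ in case (i), and in case (ii) is*

$$\kappa_M=\sum_{k=1}^M\frac{(k/(2e))^{k/2}}{\Gamma(k/2+1)}\sim2\sqrt{M/\pi}.$$

The model order redundancy, which is $O(\ln M)$ for weighting, thus becomes $\kappa_M\ln n$ for settled randomized selection and $M\ln n$ for deterministic selection. Weighting requires only $\max_p\mathbb E(\chi_p^2-b_p)\le0$, so passing to randomized selection exchanges a maximum and an expectation. The same random walk describes overfitting by Akaike's criterion in stochastic models [6], [7]. Here it arises with no probabilistic assumption on the data.

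Section 3 treats deterministic rules. Sections 4 and 5 prove the two halves of (ii), and Section 6 assembles the result.

Throughout, $n$ is large and $T=\ln(1+n/\delta)$. Constants $C$ and $O(\cdot)$ may depend on fixed parameters such as $M$ and $\delta$, but never on $n$, $t$ or $x$. We measure performance by the gain over the zero predictor:

$$\Lambda[t]=\sum_{i\le t}\big(x[i]^2-(x[i]-\hat x_{p[i]}[i])^2\big),\qquad G_p=r_p^\top R_p^{-1}r_p .$$

The quantity $\sum_tx[t]^2-G_p[n]$ is the least batch error when the penalty $\delta|a|^2$ is added. Hence every sequence satisfies

$$\mathrm{Reg}_p\ge G_p[n]-\mathbb E\Lambda[n]. \tag{2}$$

## 3 Deterministic Order Selection

For stochastic autoregressions, criteria such as predictive least squares [8] identify the true order [9]. In batch estimation, selection is known to be inferior to averaging [10], and a recent comparison for nested regressions is [11]. Against arbitrary experts, deterministic selection has linear regret [12], [13]. In our problem the adversary cannot choose the experts' predictions, since the sequence determines them, and the outcome is a sharp threshold.

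**Theorem 2** *For all large $n$, every deterministic selection rule satisfies at least one of*

$$\min_p\mathrm{Reg}_p\ge M\ln n-C\ln\ln n,\qquad\qquad \mathrm{Reg}_M\ge n/C .$$

This covers Akaike's criterion, minimum description length, predictive least squares, and any modification of them. The proof alternates two kinds of segment. The first builds up correlations from which the rule profits less than the batch predictor does. The second removes these correlations one lag at a time and makes the rule return the full batch profit.

**Proof of Theorem 2:** Since $\mathrm{Reg}_p\ge\mathrm{Reg}_0$, we may assume $\mathrm{Reg}_0\le M\ln n$. Appending zeros never increases $\Lambda$, so for all sequences and all $t\le n$,

$$\Lambda[t]\ge-M\ln n. \tag{3}$$

The first kind of segment comes from the following lemma. It is proved in Appendix A by an argument in the style of Shtarkov [14].

**Lemma 1** *Let $N$ be large and $1\le K\le N^{1/10}$. For any deterministic predictor and any past ending in $M$ zeros, there is a block of $N$ samples $\pm1$ over which the increment $V$ of $S$ satisfies $|V|^2\le CKN$, and the increment of $\Lambda$ is at most $|V|^2/N-M\ln K+C$.*

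*Stages.* Let $N_i=\lceil(n/4)^{0.95^{I-i}}\rceil$ for $0\le i\le I$, where $I$ is the largest integer for which $N_0\ge(\ln n)^{40}$. Both $I$ and $\ln N_0$ are $O(\ln\ln n)$. Begin the sequence with $N_0$ ones, each followed by $M$ zeros. At the start of stage $i=1,\dots,I$, the past will end in $M$ zeros and satisfy

$$\Lambda\le0,\qquad N_{i-1}\le S_0\le2N_{i-1},\qquad |S_k|\le\sqrt{S_0}\quad(1\le k\le M). \tag{4}$$

Put $N=N_i$ and $K=N/S_0$, so that $\ln n\le K\le N^{1/10}$. Append the block of Lemma 1 and then $M$ zeros. Let $P$ and $S^\circ$ be the resulting values of $S_0$ and $S$. Since $P=N(1+1/K)$ and $|S^\circ-V|\le\sqrt{MN/K}$,

$$|S^\circ|^2\le CKN,\qquad |S^\circ|^2/P\ge|V|^2/N-C. \tag{5}$$

*Probes.* For $k=1,\dots,M$ in turn, as long as $|S_k|>\sqrt P$, append the *probe*

$$1,\ \underbrace{0,\dots,0}_{k-1},\ z,\ \underbrace{0,\dots,0}_{M}.$$

If the rule predicts $z$ with an order at least $k$, take $z=-\operatorname{sign}S_k$ and call this a down probe. Otherwise take $z=\operatorname{sign}S_k$. A probe adds $2$ to $S_0$ and $z$ to $S_k$, and leaves the other lags unchanged. In particular $|S_k|\le S_0/2$ throughout.

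Every order predicts $0$ for the first sample of a probe, and the zero samples give no positive gain. When $z$ is predicted, $u$ is the $k$th unit vector. Orders below $k$ then predict $0$, and an order $p\ge k$ predicts $(R_p^{-1}r_p)_k$.

To estimate this prediction, evaluate $S_0$ and $S_k$ at the start of the probe, and let $\sigma=C\sqrt{KN}$ bound the other lags. Then

$$R_p=S_0I+S_k\mathcal A+O(\sigma),$$

where $\mathcal A$ is the adjacency matrix joining indices $k$ apart. This graph is a union of paths, so $\|\mathcal A\|\le2\cos(\pi/(M+1))<2$. Hence $\|R_p^{-1}\|\le C/S_0$.

The identity $R_p^{-1}-I/S_0=R_p^{-1}(S_0I-R_p)/S_0$ shows that the off-diagonal entries of $R_p^{-1}$ are $O((|S_k|+\sigma)/S_0^2)$. Also $(R_p^{-1})_{kk}\ge1/(R_p)_{kk}\ge1/(S_0+1)$. Since $S_0\ge N$ and $|S_k|>\sqrt N$,

$$\operatorname{sign}(S_k)(R_p^{-1}r_p)_k\ge\frac{|S_k|}{S_0+1}-\frac{C\sigma(|S_k|+\sigma)}{S_0^2}\ge\Big(1-\frac{CK}{\sqrt N}\Big)\frac{|S_k|}{S_0}.$$

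Thus no probe increases $\Lambda$, and a down probe decreases it by at least

$$2\big(1-CK/\sqrt N\big)\,|S_k|/S_0. \tag{6}$$

Probing starts with $\Lambda\le CK$. By (3), the probes of this stage can therefore decrease $\Lambda$ by at most $CK$ in total. Set $L=\lceil K^2\sqrt N\rceil$.

*Case 1: every lag finishes within $L$ probes.* Then $S_0\le P(1+CK^2/\sqrt N)$ throughout. For each integer $j$ with $\sqrt P<j\le|S_k^\circ|$, some down probe starts from $|S_k|=j$. The sum of $2j$ over these integers is at least $(S_k^\circ)^2-P$. By (6), the probes decrease $\Lambda$ by at least

$$(1-CK^2/\sqrt N)\,(|S^\circ|^2/P-M)\ge|S^\circ|^2/P-C.$$

By (5) and Lemma 1, the whole stage changes $\Lambda$ by at most $-M\ln K+C<0$. It has length $N+o(N)$, and (4) holds for the next stage.

If all stages fall in this case, their total length is below $n/2$. Padding with zeros gives

$$\Lambda[n]\le-M\sum_{i=1}^I\ln\frac{N_i}{2N_{i-1}}+CI\le-M\ln n+C\ln\ln n,$$

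which is the first alternative of the theorem.

*Case 2: some lag is unfinished after $L$ probes.* Take the first such stage and lag $k$. Let $h(j)$ count the down probes among the first $j$ probes at this lag. During the first $2L$ probes each down probe costs at least $1/(C\sqrt N)$, so there are at most $CK\sqrt N\le L/4$ of them.

We claim that $h(j)\le j/4$ for all $j\ge L$. A first violation would have $j>2L$. More than $j/8$ of the probes numbered $\lfloor j/2\rfloor+1,\dots,j$ would then be down probes, each starting from $|S_k|\ge j/5$. Their total cost would be at least

$$\frac{j^2}{C(N+j)}\ge\frac{K^4}{C},$$

which exceeds the available $CK$. This proves the claim.

Hence $|S_k|\ge j/2$ after $j\ge L$ probes, and lag $k$ never finishes. Its probing begins before time $n/2$ and continues to the end, so $|S_k[n]|\ge n/C$. Using the $k$th coefficient alone gives $G_M[n]\ge S_k[n]^2/(n+\delta)\ge n/C$, whereas $\Lambda[n]\le CK=o(n)$. The second alternative follows from (2). ■

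## 4 A Lower Bound for Randomized Selection

Trade-offs between the regrets against different experts were studied by Koolen [15]. Testing a regret bound through an expected maximum goes back to Cover [12] and is developed generally in [16]. For arbitrary experts the relevant scale is $\sqrt n$. For nested least squares predictors it is $\ln n$.

**Theorem 3** *If settled randomized rules achieve $b$, then (1) holds. If arbitrary randomized rules achieve $b$, then $\mathbb E\max(-b_0,Z_1^2-b_M)\le0$, and in particular $b_0>0$.*

So no randomized rule matches weighting, and for $M=1$ the restriction to settled rules is unnecessary. The proof uses a random sequence whose conditional mean is about half the order-$M$ prediction. No order gains on average on this sequence, while the normalized correlations move like a Brownian motion in the time variable $\ln t$.

**Proof of Theorem 3:** Let $t_1=\lceil\exp\sqrt T\rceil$ and $\eta[t]=S[t]/\sqrt t$. Let $\tau$ be the first $t\ge t_1$ with $|\eta[t]|>T$, or $n$ if there is none. Independently of the rule's random bits, draw $x[t]\in\{-1,1\}$ with conditional mean

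$$m[t]=\frac{S[t-1]^\top u[t]}{2t}\quad\text{for }t_1<t\le\tau,\qquad m[t]=0\quad\text{otherwise}.$$

Always $|m[t]|\le CT/\sqrt t$, and $m[t]$ is a valid mean for large $n$.

We use one observation repeatedly. Suppose $|\xi[t]|\le CT^2/t$, and $\xi[t]$ is determined by the random bits and $x[1],\dots,x[t-M-1]$. Then for $1\le j<k\le M$,

$$\mathbb E\max_{t'\le n}\Big|\sum_{t_1<t\le t'}\xi[t]\,x[t-j]\,x[t-k]\Big|=o(1). \tag{7}$$

Indeed, replacing $x[t-j]$ by $x[t-j]-m[t-j]$ changes the sum by $O(T^3/\sqrt{t_1})$. What remains is a martingale of variance $O(T^4/t_1)$, to which Doob's inequality applies.

When using (7) we replace $S[t-1]$ by $S[t-M-1]$, set to zero if its norm exceeds $2T\sqrt t$. For $t_1<t\le\tau$ this changes it by $O(1)$, and the resulting errors below sum to $o(1)$.

*The batch gains.* For $t_1<t\le\tau$,

$$\eta[t]-\eta[t-1]=\frac{(x[t]-m[t])u[t]}{\sqrt t}+\frac{(u[t]u[t]^\top-I)S[t-1]}{2t^{3/2}}+O(T/t^2).$$

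The matrix $uu^\top-I$ has zero diagonal, so the second term has negligible partial sums by (7).

The first term, summed over $t_1<t\le n$, is a martingale with uniformly vanishing increments. Its conditional covariance is $\sum(1-m[t]^2)u[t]u[t]^\top/t$. After division by $T$ this tends to $I$ in probability, again by (7). Also $\mathbb E|\eta[t_1]|^2\le M$.

Doob's inequality now gives $\Pr(\tau=n)\to1$. The martingale central limit theorem gives $\eta[n]/\sqrt T\Rightarrow(Z_1,\dots,Z_M)$. Since $R_M[n]/n\to I$ in probability,

$$(G_p[n]/T)_{p\le M}\Rightarrow(\chi_p^2)_{p\le M}. \tag{8}$$

*The gain of the rule.* When $m[t]=0$, the conditional expected gain is nonpositive. For $t_1<t\le\tau$ we have $R_p=tI+O(T\sqrt t)$, so

$$\hat x_p[t]=z_p+O(T^2/t),\qquad z_p=\frac1t\sum_{k\le p}S_k[t-1]x[t-k].$$

Since $m[t]=z_M/2$, the conditional expected gain $2m[t]\hat x_p-\hat x_p^2$ of order $p$ is, up to $O(T^3t^{-3/2})$,

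$$z_p(z_M-z_p)=\frac1{t^2}\sum_{j\le p<k}S_j[t-1]S_k[t-1]\,x[t-j]\,x[t-k]. \tag{9}$$

This is $O(T^2/t)$. For a settled rule, using $p[t-M]$ in place of $p[t]$ changes its expected sum by $O(T^2t_1^{\beta-1})=o(1)$, as one sees by summing over dyadic intervals. After that substitution (7) applies. Therefore $\mathbb E\Lambda[n]\le o(1)$.

Suppose the rule has $\mathrm{Reg}_p\le(b_p+\varepsilon)\ln n$ for all $p$. Taking the maximum over $p$ in (2) and averaging over $x$ gives

$$\mathbb E\max_p\big(G_p[n]-(b_p+\varepsilon)\ln n\big)\le o(1).$$

After division by $T$, the maximum is bounded below. By (8) and Fatou's lemma, $\mathbb E\max_p(\chi_p^2-b_p)\le\varepsilon$. This proves (1).

*Arbitrary rules.* If $M=1$, expression (9) vanishes for both orders, so the argument applies to every rule. For general $M$, use sequences supported on the multiples of $M$. All orders below $M$ then predict zero, and order $M$ acts as the first-order predictor of the subsampled sequence. Hence $(b_0,b_M)$ is achievable in the problem with $M=1$. This gives the stated inequality, and $b_0>0$ follows because $Z_1^2$ is unbounded. ■

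## 5 A Randomized Selection Rule

**Theorem 4** *Suppose (1) holds and $\varepsilon>0$. There is a randomized rule with $\mathrm{Reg}_p\le(b_p+\varepsilon)\ln n$ for all $p$ and all large $n$, whose expected number of order changes up to time $t$ is $O(\sqrt{t\ln(t+1)})$.*

The rule follows the gradient of a potential obtained by averaging the final payoff over a random future, as in [17]. Two difficulties are particular to our problem. The gradient must define a probability distribution on the orders. In addition, the data can correlate the increments of different lattice stages. We show that the shift structure keeps the relevant accumulated correlations bounded, and cancel them with a small correction, in the manner of perturbed test functions [18].

We use the square-root form of recursive least squares [19]. Write $R_M=U^\top U$, with $U$ upper triangular with positive diagonal, and set

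$$\rho=U^{-\top}S,\qquad B_k=U_{kk}^2,\qquad D_j=\rho_j^2+\dots+\rho_M^2,\qquad F=S_0-G_M,$$

with $D_{M+1}=0$. Then $G_p=\rho_1^2+\dots+\rho_p^2$, and $F\ge\delta$ is nondecreasing in time.

Let primes denote values after the current sample $x$. The update consists of $M$ plane rotations $(c_k,s_k)$, with $c_k>0$, which are known before $x$ is seen. With $\alpha_0=x$ and $\gamma_k=c_1^2\cdots c_k^2$, the standard identities are

$$\rho_k'=c_k\rho_k+s_k\alpha_{k-1},\qquad \alpha_k=c_k\alpha_{k-1}-s_k\rho_k=\sqrt{\gamma_k}\,(x-y_k), \tag{10}$$

$$B_k=c_k^2B_k',\qquad \hat x_k=\gamma_ky_k,\qquad (U'^{-\top}u)_k=s_k\sqrt{\gamma_{k-1}}. \tag{11}$$

Put $q_k=(1-\gamma_k)(x^2-\gamma_ky_k^2)$, so that $(x-\hat x_k)^2=\alpha_k^2+q_k$. The gain of order $k$ over order $k-1$ is then

$$d_k=(x-\hat x_{k-1})^2-(x-\hat x_k)^2=\rho_k'^2-\rho_k^2-(q_k-q_{k-1}). \tag{12}$$

A rule with $\Pr(p[t]\ge k)=\mu_k$ has expected gain $\sum_k\mu_kd_k$. By (11),

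$$\sum_{i\le t}s_k[i]^2\le\ln(B_k[t]/\delta)\le\ln(1+t/\delta). \tag{13}$$

Since $q_M\le|s|^2$, always using order $M$ gives

$$\Lambda[t]\ge G_M[t]-\sum_k\ln(B_k[t]/\delta). \tag{14}$$

The next three lemmas are proved in Appendices B, C and D. We abbreviate $y=y_M$ and $e=x-y$.

**Lemma 2** *For every sequence, $l_p^*=S_0[n]-G_p[n]+O(1)$. At all times,*

$$|y_p|\le C,\qquad c_k\ge1/C,\qquad |s|^2\le C/F,\qquad F/C\le B_k\le C(F+D_k).$$

**Lemma 3** *We have $d_k=2e\rho_ks_k+O(|s|^2(1+D_k))$. Moreover, let $W(\rho)$ have third derivatives $O(1)$ and gradient $\partial_kW=2\rho_k\mu_k$. Put $Y=\frac12\nabla^2W-\operatorname{diag}\mu$, and suppose that $1-\mu_j$ and $Y_{jk}$ are $O(\exp(-D_j/(10T)))$ for all $j,k$. Then*

$$W(\rho')-W(\rho)-\sum_k\mu_kd_k=e^2s^\top Ys+(x^2-y^2)\sum_k\mu_ks_k^2+O(\sqrt T|s|^3).$$

**Lemma 4** *Suppose $F[t_1]\ge T^7$ and $D_j[t]\le T^3$ for $t_1\le t\le t_2\le n$. Then for every $k>j$,*

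$$\Big|\sum_{t_1<t\le t_2}s_j[t]s_k[t]\Big|\le C.$$

Lemma 4 says that lattice stages which contribute little to the fit have nearly uncorrelated inputs, however the lower-order model drifts.

**Proof of Theorem 4:** Let $0<\varepsilon<1$ and $\lambda=1/\varepsilon$. We obtain the bound with a constant multiple of $\varepsilon$, which suffices.

*Step 1: the smoothed payoff.* For $g\in[0,\infty)^M$ and $v\in[0,1]^M$, define

$$H(X)=\frac1\lambda\ln\sum_{p=0}^M\exp\big(\lambda(X_1+\dots+X_p-b_p)\big),$$

$$\psi(g,v)=\mathbb EH(X),\qquad X_k=(\sqrt{g_k}+\sqrt{v_k}Z_k)^2.$$

By (1) and Jensen's inequality,

$$\psi(0,\mathbf 1)\le\varepsilon\ln(M+1),\qquad \psi(g,v)\ge\max_p(g_1+\dots+g_p-b_p). \tag{15}$$

Subscripts on $\psi$ denote derivatives in $g$. The heat equation gives

$$\partial\psi/\partial v_k=\psi_k+2g_k\psi_{kk}. \tag{16}$$

For $v_k>0$, the variable $X_k/v_k$ is chi-square with $1+2\mathcal N$ degrees of freedom, where $\mathcal N$ is Poisson with mean $g_k/(2v_k)$. Let $\xi$ be an independent exponential variable of mean $2$. Differentiating the Poisson weights and integrating by parts gives

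$$\frac{\partial}{\partial g_k}\mathbb Eh(X_k)=\frac{\mathbb E[h(X_k+v_k\xi)-h(X_k)]}{2v_k}=\mathbb Eh'(X_k+v_k\xi). \tag{17}$$

The outer equality also holds at $v_k=0$, and it can be iterated.

The function $1-\partial_jH$ is the total exponential weight of the orders below $j$. It and its derivatives are $O(\exp(-\lambda(X_j+\dots+X_M)))$. Also

$$\mathbb E\exp(-\lambda X_k)\le\exp\big(-\lambda g_k/(1+2\lambda v_k)\big)\le\exp(-g_k/3).$$

Hence, by (17),

$$1-\psi_j\text{ and its }g\text{-derivatives of any fixed order are }O\big(\exp(-(g_j+\dots+g_M)/3)\big). \tag{18}$$

*Step 2: the potential.* From now on evaluate $\psi$ at

$$g_k=\rho_k^2/T,\qquad v_k=1-T^{-1}\ln(B_k/\delta).$$

By (13), $v_k\in[0,1]$. Put $\tilde\rho_k=\rho_k-\arctan\rho_k$ and

$$Q_{jk}=2\rho_j\rho_k\psi_{jk}/T,\qquad \tilde Q_{jk}=2\tilde\rho_j\tilde\rho_k\psi_{jk}/T,\qquad \omega_j=\exp(-D_j/(4T)).$$

Since $H$ is convex and nondecreasing, $T\psi$ is convex in $\rho$. Thus

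$$\tfrac12\nabla_\rho^2(T\psi)=\operatorname{diag}(\psi_k)+Q\succeq0. \tag{19}$$

We have $|\tilde\rho_k|\le|\rho_k|$, $|\tilde\rho_k-\rho_k|\le\pi/2$ and $d\tilde\rho_k/d\rho_k=\rho_k^2/(1+\rho_k^2)$. With (16) and (18), the product rule gives the following estimates.

* $Q_{jk}$ and $\tilde Q_{jk}$ are $O(\omega_j)$, and differ by $O(T^{-1/2})$.
* The $\rho$-derivatives of $\tilde Q_{jk}$ of orders one to three, and the quotients $\rho_l^{-1}\partial\tilde Q_{jk}/\partial\rho_l$, are $O(T^{-1/2}\omega_i)$. Here $i$ is any index occurring in the expression.
* These quotients extend smoothly across $\rho_l=0$. They, and $\psi_k$, $Q$ and $\tilde Q$, have bounded first derivatives in $\rho$ and $v$.

The purpose of $\tilde\rho$ is to keep the quotients bounded.

Let $t_0$ be the first time with $F\ge T^7$, or $n$ if there is none. For $j<k$, put $J_{jk}[t_0]=0$. For $t>t_0$, set $J_{jk}[t]=J_{jk}[t-1]+s_js_k$ if both $D_j[t-1]$ and $D_j[t]$ are at most $T^3$. Otherwise reset $J_{jk}[t]$ to zero. Lemma 4 gives $J_{jk}=O(1)$. Define

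$$W=T\psi-2\sum_{j<k}J_{jk}\tilde Q_{jk},\qquad \mu_k=\frac1{2\rho_k}\frac{\partial W}{\partial\rho_k},\qquad \nu_k=-\frac{2y}{T}\sum_j\psi_{jk}\rho_js_j .$$

Then

$$\mu_k=\psi_k+O(T^{-1/2}\omega_k),\qquad \nu_k=O(|s|T^{-1/2}\omega_k). \tag{20}$$

We also use an auxiliary potential and its tail weights,

$$W^\circ=8T\ln\sum_p\exp\frac{G_p}{8T},\qquad \mu_k^\circ=\frac{\sum_{p\ge k}\exp(G_p/(8T))}{\sum_p\exp(G_p/(8T))}.$$

*Step 3: the rule.* Use order $M$ up to time $t_0$. Afterwards choose the order so that

$$\Pr(p[t]\ge k)=\bar\mu_k=(1-\varepsilon)(\mu_k+\nu_k)+\varepsilon\mu_k^\circ. \tag{21}$$

Here $\rho$, $v$ and $J$ are taken at time $t-1$. With $\bar\mu_0=1$ and $\bar\mu_{M+1}=0$, we must check that $\bar\mu_p\ge\bar\mu_{p+1}$.

Put $a_k=\partial_kH(X)$, which is nonincreasing in $k$. By (17),

$$\psi_k=\mathbb Eh_k(v_k\xi)\in[0,1],\qquad h_k(z)=\frac{a_k\exp(\lambda z)}{1-a_k+a_k\exp(\lambda z)}.$$

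For $z\ge0$ we have $h_p\ge h_{p+1}$ and $0\le h_p'\le\lambda(1-a_p)$. Lemma 2 gives

$$T(v_{p+1}-v_p)=\ln(B_p/B_{p+1})\le\ln(C(1+D_p)).$$

Consequently, for $1\le p<M$,

$$\psi_p-\psi_{p+1}\ge-C(v_{p+1}-v_p)_+\exp(-D_p/(3T))\ge-CT^{-1/2}\omega_p.$$

Using (20) and $\omega_p\le\omega_{p+1}$, we obtain for $0\le p\le M$ and large $n$

$$\bar\mu_p-\bar\mu_{p+1}\ge\frac{\varepsilon}{M+1}\exp\Big(-\frac{D_{p+1}}{8T}\Big)-CT^{-1/2}\omega_{p+1}\ge0.$$

So (21) defines a probability distribution.

*Step 4: the change in one step.* For $t>t_0$, Lemma 2 gives $|s|\le CT^{-7/2}$. Call a term *negligible* if it is $O(T^{-1/2}|s|^2+1/n)$. By (13), negligible terms sum to $O(\sqrt T)$. We update $\rho$, $v$ and $J$ in that order, omitting negligible terms.

Lemma 3 applies to $W$, with $Y=Q+O(T^{-1/2})$. Updating $\rho$ therefore changes $W$ by

$$\sum_k\mu_kd_k+e^2s^\top Qs+(x^2-y^2)\sum_k\psi_ks_k^2 .$$

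Next, $T(v_k'-v_k)=\ln c_k^2=-s_k^2+O(s_k^4)$. By (16), updating $v$ changes $W$ by

$$-\sum_k(\psi_k+Q_{kk})s_k^2.$$

Finally, updating $J$ changes $W$ by

$$-2\sum_{j<k}Q_{jk}s_js_k.$$

This remains true at a reset. Indeed, $D_j$ changes by $O(1)$ per step, so at a reset $\omega_j=O(1/n)$ both before and after the step.

Add the three contributions and use $e^2=x^2-y^2-2ye$. The total is

$$\sum_k\mu_kd_k+(x^2-y^2-1)\,s^\top(\operatorname{diag}(\psi_k)+Q)s-2ye\,s^\top Qs.$$

The middle term is nonpositive by (19). By (20) and the first assertion of Lemma 3, the last term equals $\sum_k\nu_kd_k$ up to a negligible error. Therefore

$$\sum_{t>t_0}\sum_k(\mu_k+\nu_k)d_k\ge W[n]-W[t_0]-O(\sqrt T). \tag{22}$$

Lemma 3 also applies to $W^\circ$, and gives

$$\sum_{t>t_0}\sum_k\mu_k^\circ d_k\ge W^\circ[n]-W^\circ[t_0]-C_*T. \tag{23}$$

Here and below, $C_*$ denotes constants depending only on $M$ and $\delta$.

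*Step 5: the initial segment.* Let

$$\tilde H(X)=H(X)-\sum_kX_k=\frac1\lambda\ln\sum_p\exp\big(-\lambda(X_{p+1}+\dots+X_M+b_p)\big).$$

This function is Lipschitz and nonincreasing in each variable. At time $t_0$, inequality (14) reads $\Lambda[t_0]\ge W[t_0]-T(M+\mathbb E\tilde H(X))$.

Let $j\le M+1$ be the least index with $D_j[t_0]\le T^3$. Deleting the terms $p<j-1$ changes $\mathbb E\tilde H(X)$ by $O(\exp(-T^2/3))$. The remaining terms involve only $X_k$ with $k\ge j$.

For these $k$, Lemma 2 and $F[t_0]\le T^7+C$ give $B_k=O(T^7)$, so $v_k=1-o(1)$. Moreover, the $X_k$ are independent and $X_k$ stochastically dominates $v_kZ_k^2$. Thus

$$\mathbb E\tilde H(X)\le\mathbb E\tilde H(Z_1^2,\dots,Z_M^2)+o(1)=\psi(0,\mathbf 1)-M+o(1).$$

By (15),

$$\Lambda[t_0]\ge W[t_0]-\varepsilon T\ln(M+1)-o(T).$$

Also $G_M\le W^\circ\le G_M+8T\ln(M+1)$, so (14) gives $\Lambda[t_0]\ge W^\circ[t_0]-C_*T$.

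Add these two bounds to (22) and (23) respectively, and combine them with weights $1-\varepsilon$ and $\varepsilon$. We have $W[n]\ge G_p[n]-b_pT-O(1)$ by (15), $W^\circ[n]\ge G_p[n]$, and $b_p\ge0$ by (1). Hence, uniformly in $x$,

$$\mathbb E\Lambda[n]\ge G_p[n]-(b_p+C_*\varepsilon+o(1))T .$$

The first assertion of Lemma 2 turns this into the regret bound.

*Step 6: changes of order.* By Step 2, the distributions (21) at times $t$ and $t+1$ differ in total variation by $O(|s[t]|+|s[t+1]|+1/n)$. Couple successive orders maximally, as in the lazy algorithms of [20]. The probability of a change then equals this distance. By Cauchy–Schwarz and (13), the expected number of changes up to time $t$ is $O(\sqrt{t\ln(t+1)})$. For the finitely many remaining values of $n$, use order $M$ throughout. ■

## 6 Proof of the Main Result

**Proof of Theorem 1:** By (13), (14) and Lemma 2, the constant rule $p[t]=M$ has

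$$\mathrm{Reg}_p\le\mathrm{Reg}_M\le M\ln n+O(1).$$

Together with Theorem 2, this proves (i). Theorems 3 and 4 prove (ii).

The deterministic value in (iii) follows from (i) at $p=0$. By (ii), the randomized value is $\mathbb E\max_p(\chi_p^2-p)$. For a random walk $\Sigma_p$ with integrable independent and identically distributed steps, the Kac–Spitzer formula [21] states that

$$\mathbb E\max_{0\le p\le M}\Sigma_p=\sum_{k=1}^M\frac{\mathbb E(\Sigma_k)_+}{k}.$$

Integrating the chi-square density gives

$$\frac{\mathbb E(\chi_k^2-k)_+}{k}=\frac{(k/(2e))^{k/2}}{\Gamma(k/2+1)}.$$

By Stirling's formula this is asymptotic to $(\pi k)^{-1/2}$, which proves (iii). ■

For example, $\kappa_1=\sqrt{2/(\pi e)}\approx0.484$. By Theorem 3, this value is optimal among all randomized rules.

Condition (1) also admits coefficients that do not depend on $M$. A random walk whose steps have mean $-\theta<0$ and variance $\sigma^2$ has expected supremum at most $\sigma^2/(2\theta)$ [22]. Hence

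$$b_p=(1+\theta)p+1/\theta$$

is achievable for every $\theta>0$ and every $M$. In particular, randomized selection achieves $b_p=2p+1$, whereas deterministic selection needs $b_1\ge M$.

## 7 Algorithmic Issues

The rotations, the predictions of all orders, and the variables $\rho$, $v$ and $J$ take $O(M^2)$ operations per sample. The probabilities (21) also require derivatives of $\psi$ up to third order. By (17), these are expectations of explicit bounded functions of normal and exponential variables. We make no claim about the cost of evaluating them.

The main term $\psi_k$ has a simple interpretation. The rule perturbs each normalized partial correlation $\rho_k$ with Gaussian noise whose variance $Tv_k$ is the logarithmic time remaining. It then applies a softened information criterion with penalty $b_pT$, in which the orders at least $k$ receive the random bonus $Tv_k\xi$.

## 8 Concluding Remarks

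On individual sequences, no deterministic criterion can replace the mixture over model orders. Any such criterion with sublinear regret pays for all $M$ coefficients, even against the zero predictor. Randomization removes most of this cost with only $O(\sqrt{n\ln n})$ expected changes of order, but it cannot match weighting.

The results are asymptotic in $n$ for fixed $M$, and the rule of Section 5 uses the horizon $n$. For $M\ge2$, we have not determined the exact region for randomized rules that may change order at every step. It contains the region (1) and obeys the second bound of Theorem 3.

## A Proof of Lemma 1

Let the block consist of independent fair signs, and let $\Delta$ be the predictor's gain on it. Since $\cosh(z)\exp(-z^2/2)\le1$, we have $\mathbb E\exp(\Delta/2)\le1$.

Put $w=\sqrt{K/N}$. For $a\in[-w,w]^M$, the product $L_a=\prod_t(1+x[t]a^\top u[t])$ over the block is a likelihood ratio. Under the corresponding law, each $V_k$ is a martingale term of variance at most $N$ plus a term bounded by $MNw$. For a suitable $C$, the event $\mathcal E=\{|V|^2\le CKN\}$ therefore has $\mathbb E[L_a1_{\mathcal E}]\ge1/2$.

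On $\mathcal E$, we have $\sum_tu[t]u[t]^\top=NI+O(\sqrt{KN})$. The inequality $\ln(1+z)\le z-z^2/2+z^3/3$ then gives

$$\ln L_a\le a^\top V-N|a|^2/2+O(K^{3/2}N^{-1/2}).$$

Average over $a$ in the cube, and enlarge the Gaussian integral to $\mathbb R^M$. This yields

$$\tfrac12\le CK^{-M/2}\,\mathbb E\big[1_{\mathcal E}\exp(|V|^2/(2N))\big].$$

If $\Delta>|V|^2/N-M\ln K+2\ln(2C)$ held throughout $\mathcal E$, we would get $\mathbb E\exp(\Delta/2)>1$. Some block in $\mathcal E$ therefore has the required gain. ■

## B Proof of Lemma 2

Let $\bar u[i]=(x[i],\dots,x[i-M])^\top$ and $\bar R=\delta I+\sum_{i\le t}\bar u[i]\bar u[i]^\top$. The lower right $M\times M$ block of $\bar R$ is $R_M$. Let $\Theta=(S_{|j-k|})_{j,k=0}^M$. This Toeplitz matrix is what $\bar R$ becomes after $M$ further zero samples, so

$$\bar R\preceq\Theta\preceq\bar R+CI. \tag{24}$$

The matrix $\Theta$ defines an inner product on polynomials of degree at most $M$. Let $\Pi_k$ be the monic orthogonal polynomials, and put $E_k=\|\Pi_k\|^2$. We use three classical facts [23, Ch. 1]:

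* The $E_k$ are nonincreasing.
* The zeros of $\Pi_k$ lie in the open unit disk.
* The density $f=E_M/|\Pi_M|^2$ on the unit circle induces the same inner product.

The coefficients of $\Pi_k$ are consequently bounded by $2^M$. The inverse of the block of $\Theta$ on indices $0,\dots,p$ is $\sum_{k\le p}\Pi_k\Pi_k^\top/E_k$, where polynomials are read as coefficient vectors. The least eigenvalue of that block is therefore at least $E_p/C$.

Minimize the quadratic forms $\bar R-\delta I$, $\bar R$ and $\Theta$ over vectors $\bar a$ supported on $0,\dots,p$ with $\bar a_0=1$. The minima are the batch error $l_p^*$ up to time $t$, the quantity $F_p=S_0-G_p$, and $E_p$. By (24),

$$\bar a^\top(\bar R-\delta I)\bar a\ge(1-C/E_p)\,\bar a^\top\Theta\bar a.$$

Together with $l_p^*\ge0$, this gives

$$E_p-C\le l_p^*\le F_p\le E_p, \tag{25}$$

which proves the first assertion.

The corresponding block of $\bar R$ has least eigenvalue at least $\max(\delta,E_p/C-C)$, and hence at least $F_p/C$. The minimizer defining $F_p$ thus has bounded norm, so $|y_p|\le C$. Taking $p=M$ gives

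$$\bar R\succeq(F/C)I,\qquad \bar R\preceq\Theta\preceq(1+C/F)\bar R. \tag{26}$$

Next, $\gamma_M=\det R_M/\det R_M'\ge\delta/(\delta+M)$, which bounds each $c_k$ below. By (11) and (26), $|s|^2\le Cu^\top R_M'^{-1}u\le C/F$.

Finally, $B_k$ is the minimum of the form $R_M$ over vectors supported on $1,\dots,k$ with $k$th entry one. The same minimum for the Toeplitz block is $E_{k-1}$. Hence

$$B_k\le E_{k-1}\le(1+C/F)B_k. \tag{27}$$

Since $F_{k-1}=F+D_k$, the bounds on $B_k$ follow from (25) and (27). ■

## C Proof of Lemma 3

By Lemma 2 and (10), $\alpha_k$ and $s_k\rho_k$ are bounded. Thus the increments

$$\Delta_k=\rho_k'-\rho_k=s_k\alpha_{k-1}-s_k^2\rho_k/(1+c_k)$$

are $O(|s|)$. Also $\alpha_M=e+O(|s|^2)$ and $\alpha_k-\alpha_{k-1}=O(|s|^2+|s||\rho_k|)$. Summing from $k$ to $M$ gives

$$y_{k-1}=y+O\big(|s|(1+\sqrt{D_k})\big),\qquad \Delta_k=es_k+O\big(|s|^2(1+\sqrt{D_k})\big). \tag{28}$$

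Since $q_k=O(|s|^2)$, the first assertion follows from (12).

Taylor's formula gives

$$W(\rho')-W(\rho)=\sum_k\mu_k(\rho_k'^2-\rho_k^2)+\Delta^\top Y\Delta+O(|s|^3).$$

By (28) and the decay of the symmetric matrix $Y$, we have $\Delta^\top Y\Delta=e^2s^\top Ys+O(\sqrt T|s|^3)$.

Put $\mu_{M+1}=0$. By (12), the first sum equals $\sum_k\mu_kd_k+\sum_{p\ge1}(\mu_p-\mu_{p+1})q_p$. Here $\mu_p-\mu_{p+1}=O(\exp(-D_{p+1}/(10T)))$, and (28) gives

$$q_p=(x^2-y^2)\sum_{k\le p}s_k^2+O\big(|s|^3(1+\sqrt{D_{p+1}})\big).$$

Summing over $p$ completes the proof. ■

## D Proof of Lemma 4

We keep the notation of Appendix B and put $\theta=1/T$. Integrals are over the unit circle with normalized arc length.

After time $t_1$, the quantity $\ln\det\bar R$ increases by $O(T^{-7})$ per step, by (26). Its total increase is at most $(M+1)T$. We can therefore divide $(t_1,t_2]$ into $O(T^2)$ blocks, on each of which it increases by at most $\theta$.

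Fix a block $(t_-,t_+]$, and use subscripts $\pm$ for values at its ends. Since $\bar R$ is nondecreasing, $\bar R_-\preceq\bar R[t]\preceq\exp(\theta)\bar R_-$ on the block. By (26), both $\bar R[t]$ and $\Theta[t]$ lie between $(1-C\theta)\Theta_-$ and $(1+C\theta)\Theta_-$.

Let $U_0$ be the upper Cholesky factor of the $M\times M$ Toeplitz block of $\Theta_-$. Row $k$ of $U_0^{-\top}$ lists the coefficients of $\varphi_{k-1}=\Pi_{k-1}/\sqrt{E_{k-1}}$, taken at time $t_-$. The triangular matrix $U[t]U_0^{-1}$ has positive diagonal and Gram matrix $I+O(\theta)$, so it equals $I+O(\theta)$.

Put $w[t]=U_0^{-\top}u[t]$. By (11), $s[t]=w[t]+O(\theta|w[t]|)$. Moreover,

$$\sum_{\rm block}ww^\top=U_0^{-\top}(R_M[t_+]-R_M[t_-])U_0^{-1}=O(\theta).$$

Replacing $R_M$ by the Toeplitz block changes this matrix by $O(1/F)$, by (24) and (26). Hence, for $k\ge j$,

$$\sum_{\rm block}s_js_k=\int\varphi_{j-1}\overline{\varphi_{k-1}}\,(f_+-f_-)+O(\theta^2).$$

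The polynomial $z^{M-k+1}\Pi_{k-1}$ is monic of degree $M$ and has squared norm $E_{k-1}$. Orthogonality and (25) give

$$\|z^{M-k+1}\Pi_{k-1}-\Pi_M\|^2=E_{k-1}-E_M\le T^3+C.$$

Since $E_M\ge T^7$, it follows that $\|z^{M-k+1}\varphi_{k-1}-\varphi_M\|=O(\theta^2)$ in $L^2(f_-)$. The same holds in $L^2(f_+)$, because the polynomial has degree at most $M$. Using $|\varphi_M|^2=1/f_-$, we obtain

$$\sum_{\rm block}s_js_k=\int z^{j-k}\Big(\frac{f_+}{f_-}-1\Big)+O(\theta^2)\qquad(k\ge j). \tag{29}$$

For $k=j$ the left side can be evaluated in a second way. By (11), it equals $\ln(B_{j,+}/B_{j,-})+O(\theta^2)$. At either end of the block, (25) and (27) give $\ln B_j=\ln E_M+O(\theta^2)$. Jensen's formula gives $\ln E_M=\int\ln f$. Comparing with (29),

$$\int\Big(\frac{f_+}{f_-}-1-\ln\frac{f_+}{f_-}\Big)=O(\theta^2).$$

The integrand is nonnegative, so all its Fourier coefficients are $O(\theta^2)$. For $k>j$, equation (29) therefore becomes

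$$\sum_{\rm block}s_js_k=\int z^{j-k}\ln f_+-\int z^{j-k}\ln f_-+O(\theta^2).$$

The integrals telescope over the blocks, and the errors sum to $O(1)$. Finally, if $\zeta_1,\dots,\zeta_M$ are the zeros of $\Pi_M$ and $d\ge1$, then

$$\Big|\int z^{-d}\ln f\Big|=\frac1d\Big|\sum_i\zeta_i^d\Big|\le M .$$

This bounds the two remaining end terms. ■
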